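# SHARP WELFARE BOUNDS FOR A NETTING SCHEME IN PEER-TO-PEER DATA STORAGE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what happens when two incentive schemes for peer-to-peer data storage, the symmetric scheme and the profit-oriented pricing scheme, are run together. In the resulting *netting scheme*, each peer swaps storage space free of charge and trades only its net position with an operator. The operator maximizes a weighted mean of its profit and the social welfare, with positive weight on profit. We use the Maillé–Toka model of price-taking peers with piecewise linear supply and demand.

For peers with a common price range, or more generally with sufficiently overlapping ranges, we determine up to closure all attainable triples of operator's profit, peers' gain, and welfare loss. In this setting, adding free swaps to the pricing scheme never lowers the peers' total utility, but it can lower the social welfare. This is impossible when aggregate supply and demand have slopes of equal magnitude. For any other slopes, it happens in some system of three peers. We find the worst loss exactly: with a profit-maximizing operator, the guaranteed fraction of optimal welfare falls from $3/4$ to $1-1/(2\sqrt e)$. We also give the sharp guarantee for unrestricted price ranges.

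*2020 Mathematics Subject Classification.* 68M10, 90C26, 91B15, 91B24.

*Key words and phrases.* incentives, netting, peer-to-peer data storage, social welfare, worst-case efficiency.

## 1. INTRODUCTION

Every participant in a peer-to-peer (P2P) data storage system is both a customer and a supplier. It keeps its own data on other peers' disks and lends them part of its disk. Lending is costly, so the system needs a rule that makes selfish peers contribute.

Maillé and Toka [10] compared two such rules. The *symmetric scheme* lets a peer use as much space as it offers and involves no money. In the *pricing scheme*, an operator sells all used space at one price and buys all offered space at another. Iiduka [9] gave distributed algorithms for both schemes and let the operator maximize $\lambda\cdot\text{profit}+(1-\lambda)\cdot\text{social welfare}$.

Both papers treat the schemes as alternatives, and each scheme has an evident defect. The symmetric scheme forbids trade between peers with spare space and peers who need it. The pricing scheme charges the gap between the two prices even on space that a peer merely swaps. It is natural to combine them by making swaps free and pricing only the net position. We ask whether this *netting scheme* is at least as good as the pricing scheme, and how much worse it can be if it is not.

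Netting has been studied in electricity markets. Reference [1] derives the threshold response of a household to such a tariff, and [6, 8] show that net metering can be inefficient. There is also a general theory of surplus bounds for monopoly and Cournot markets. Reference [2] bounds surplus ratios by the curvature of demand. Reference [11] gives efficiency guarantees for convex demand that deteriorate as demand becomes more nonlinear. Reference [7] finds all attainable surplus triples for arbitrary demand curves. These results do not settle our question, because the two schemes turn the same peers into different demand curves. To our knowledge, no sharp comparison of the two is available.

Our main contribution is such a comparison. Let $A$ and $-B$ be the slopes of aggregate supply and demand, and let $\lambda\in(0,1]$. The first three results below hold under Assumption 3.1, which is automatic when the peers have a common price range.

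- We describe, up to closure, all outcomes of the netting scheme for given aggregate supply and demand (Theorem 4.1).
- If $A=B$, netting never lowers the social welfare. If $A\ne B$, it does so for some population of three peers (Theorem 5.1).
- We find the largest factor by which netting can multiply the welfare loss, for every $\lambda$ and $A/B$ (Theorem 5.1). The guaranteed fraction of optimal welfare falls from $3/4$ to $1-1/(2\sqrt e)\approx0.697$ when $\lambda=1$, and from $8/9$ to $23/27$ when $\lambda=1/2$.
- Without Assumption 3.1, the sharp guarantee is $(1-\lambda)(1+2\lambda)/(1+\lambda)$ (Theorem 5.2).

The key step is an inequality that identifies the net trading curves compatible with given aggregate supply and demand (Proposition 3.2). Our extremal examples use constant-elasticity curves along which the operator is indifferent, an idea familiar from [3, 7].

Section 2 recalls the model. Section 3 formulates the netting scheme and reduces it to a problem in one variable. Section 4 determines its outcomes, and Section 5 derives the welfare bounds. Section 6 works out two examples, and Section 7 summarizes the results.

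## 2. PRELIMINARIES

We use the model of [10] in the form given in [9]. Peer $i\in\{1,\dots,K\}$ has parameters $a_i,b_i,M_i>0$ and $m_i\in[0,M_i]$. We call $[m_i,M_i]$ its *price range*; it is written $[p^{(i)}_{\min},p^{(i)}_{\max}]$ in [9]. The peer's supply and demand are
$$s_i(p):=a_i[p-m_i]^+,\qquad d_i(p):=b_i[M_i-p]^+ .$$
When it uses space $c_s\ge0$ and offers space $c_o\ge0$, its welfare is
$$W_i(c_s,c_o):=M_i\tilde c_s-\frac{\tilde c_s^2}{2b_i}-m_ic_o-\frac{c_o^2}{2a_i},\qquad \tilde c_s:=\min\{c_s,b_iM_i\}.$$
Its utility is its welfare minus its payment, and it takes prices as given. The *social welfare* is $W:=\sum_iW_i$. For $p>0$,
$$\max_{c_s,c_o\ge0}\{W_i(c_s,c_o)-p(c_s-c_o)\}=\frac{d_i(p)^2}{2b_i}+\frac{s_i(p)^2}{2a_i}=:\sigma_i(p),\tag{2.1}$$
and the unique maximizer is $(d_i(p),s_i(p))$.

The net demand $e_i:=d_i-s_i=-\sigma_i'$ is continuous, piecewise linear, and strictly decreasing. Put $w_i:=a_i+b_i$. Then $e_i$ vanishes at the *break-even price*
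$$\pi_i:=(a_im_i+b_iM_i)/w_i>0,$$
and $e_i(p)=w_i(\pi_i-p)$ on $[m_i,M_i]$. We assume throughout that the $\pi_i$ are not all equal, since otherwise the symmetric scheme is already optimal. Define
$$D(p):=\sum_i[e_i(p)]^+,\qquad S(p):=\sum_i[-e_i(p)]^+ .$$
There is a unique $p^*\in(\min_i\pi_i,\max_i\pi_i)$ with $D(p^*)=S(p^*)=:Q_0>0$. By (2.1), the maximum of $W$ over allocations in which the total offer covers the total use is $W^*:=\sum_i\sigma_i(p^*)$.

The *aggregates* of the population are
$$A:=\sum_ia_i,\quad B:=\sum_ib_i,\quad m:=\frac1A\sum_ia_im_i,\quad M:=\frac1B\sum_ib_iM_i .$$
We also write
$$\Delta:=M-m,\quad \mu:=\frac{B}{A+B},\quad \nu:=\min\{\mu,1-\mu\},\quad Z:=(A+B)\Delta^2 .$$
A population is *common-range* if $[m_i,M_i]=[m,M]$ for all $i$. The weight $\lambda\in(0,1]$ is fixed, and $\gamma:=1/\lambda$.

## 3. MAIN PROBLEMS

### 3.1. Symmetric scheme and pricing scheme

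In the symmetric scheme, peer $i$ maximizes $W_i$ subject to $c_o\ge c_s$. By (2.1), it chooses $(d_i(\pi_i),s_i(\pi_i))$. The social welfare is $W_{\rm sym}:=\sum_i\sigma_i(\pi_i)$.

In the pricing scheme, a peer pays $p_sc_s-p_oc_o$, and the operator's profit $U$ is the sum of the payments. As in [9, Problem 3.2], the operator maximizes $\lambda U+(1-\lambda)W$ over $p_s,p_o\in J:=\bigcap_i[m_i,M_i]$, subject to $\sum_is_i(p_o)\ge\sum_id_i(p_s)$.

**Assumption 3.1.** *The interval $J$ contains $\pi_1,\dots,\pi_K$ and the prices*
$$\hat p_s:=\frac{m+\mu\Delta+\lambda M}{1+\lambda},\qquad \hat p_o:=\frac{m+\mu\Delta+\lambda m}{1+\lambda}.$$

Every common-range population satisfies Assumption 3.1. The assumption implies that $\pi_i\in J\subset[m,M]$, that $\Delta>0$, and that $p^*=m+\mu\Delta$.

It also lets us solve the pricing problem explicitly. Put $\xi_s:=p_s-p^*$, $\xi_o:=p^*-p_o$, and $Q^*:=AB\Delta/(A+B)$. On $J\times J$, the excess supply is $E=B\xi_s-A\xi_o$, and
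$$U=\xi_s(Q^*-B\xi_s)+\xi_o(Q^*-A\xi_o)-p^*E,\qquad W=W^*-\frac{B\xi_s^2+A\xi_o^2}{2}-p^*E .$$
Without the nonpositive term $-p^*E$, the objective has its unique maximum at $B\xi_s=A\xi_o=\lambda Q^*/(1+\lambda)$, where $E=0$. Hence the solution is $(\hat p_s,\hat p_o)$.¹ Its profit and its welfare loss $W^*-W$ are
$$U_0=\frac{\lambda\,\nu(1-\nu)Z}{(1+\lambda)^2},\qquad L_0=\frac\lambda2U_0 .\tag{3.1}$$
Jensen's inequality gives $W^*\ge\{B(M-p^*)^2+A(p^*-m)^2\}/2=\nu(1-\nu)Z/2$. Therefore
$$L_0\le\frac{\lambda^2}{(1+\lambda)^2}W^*,\quad\text{with equality for common-range populations.}\tag{3.2}$$

¹ The gap $\hat p_s-\hat p_o=\lambda\Delta/(1+\lambda)$ is about $30$ for typical data of [9, Section 6], where nearly equal prices are reported numerically. We rely on the exact formula.

### 3.2. Netting scheme

In the netting scheme, the operator posts prices $p_s\ge p_o\ge0$ with $p_s>0$, and a peer pays
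$$p_s[c_s-c_o]^+-p_o[c_o-c_s]^+=\max_{r\in[p_o,p_s]}r(c_s-c_o).$$
Symmetric use is free, so no peer is worse off than in the symmetric scheme.

Let $r_i$ be the projection of $\pi_i$ onto $[p_o,p_s]$. The payment is at least $r_i(c_s-c_o)$, with equality at $(d_i(r_i),s_i(r_i))$. By (2.1), peer $i$ chooses this point and obtains utility $\sigma_i(r_i)$. This is the analogue of the threshold rule in [1]. The operator thus sells $D(p_s)$ and buys $S(p_o)$, and
$$U=p_sD(p_s)-p_oS(p_o),\qquad W=U+W_{\rm sym}+\int_{p_s}^\infty D+\int_0^{p_o}S.\tag{3.3}$$

**Problem 3.1** (price selection under the netting scheme)**.** *Maximize $\lambda U+(1-\lambda)W$, with $U$ and $W$ as in* (3.3)*, subject to $0\le p_o\le p_s$ and $S(p_o)\ge D(p_s)$.*

The *outcome* of a solution is the triple $(U,G,L)$. Here $G:=W-U-W_{\rm sym}$ is the peers' total gain over the symmetric scheme, and $L:=W^*-W$ is the welfare loss.

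**Problem 3.2** (comparison of the schemes)**.** *For given aggregates $A,B,m,M$, find all outcomes of Problem 3.1, and compare them with $U_0$ and $L_0$.*

Two propositions prepare the solution. For $Q\in[0,Q_0]$, define $p_s(Q),p_o(Q)\in[\min_i\pi_i,\max_i\pi_i]$ by $D(p_s(Q))=S(p_o(Q))=Q$. The *spread function* $g(Q):=p_s(Q)-p_o(Q)$ is continuous, piecewise linear, and strictly decreasing, and $g(Q_0)=0$.

**Proposition 3.1.** *The solutions of Problem 3.1 are the pairs $(p_s(Q),p_o(Q))$ for which $Q$ maximizes*
$$\Phi_g(Q):=\lambda Qg(Q)+(1-\lambda)\int_0^Qg$$
*on $[0,Q_0]$. Every maximizer lies in $(0,Q_0)$, and its outcome is*
$$U=Qg(Q),\qquad G=\int_0^Qg-U,\qquad L=\int_Q^{Q_0}g.\tag{3.4}$$

For $\lambda=1/n$, $\Phi_g$ is the function associated with $n$-firm Cournot equilibria in [4]. It need not be concave.

*Proof.* Feasibility gives $S(p_s)\ge D(p_s)$, so $p_s\ge p^*$ and $Q:=D(p_s)\le Q_0$. The terms of $U$ and $W$ that depend on $p_o$ are $-p_oS(p_o)$ and $-\int_0^{p_o}r\,dS(r)$, respectively. Both strictly decrease where $S>0$. Hence a feasible pair with $S(p_o)>Q$ is strictly improved by lowering $p_o$ until $S(p_o)=Q$.

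When $S(p_o)=Q$, (3.3) becomes $U=Qg(Q)$ and $W=W_{\rm sym}+\int_0^Qg$, and $Q=Q_0$ gives $W=W^*$. Finally, $\Phi_g'=g+\lambda Qg'$ is positive near $0$ and negative near $Q_0$. □

A *profile* is a continuous convex function $g$ on an interval $[0,Q_0]$ such that $g(Q_0)=0$ and $k:=-g'(Q_0-)>0$. Its outcomes are defined by (3.4) at the maximizers of $\Phi_g$. Put
$$N(g):=g(0)Q_0,\qquad c(g):=kQ_0/g(0)\in(0,1].$$
A *rescaling* $g\mapsto t\,g(t\,\cdot)$ with $t>0$ preserves $N$, $c$, and the outcomes. For $c>0$, define
$$\chi(c):=\max_{0\le\tau\le\nu}\tau\Big(1-\frac\tau c\Big)=\begin{cases}c/4&(c\le2\nu),\\ \nu(1-\nu/c)&(c\ge2\nu).\end{cases}$$
This function is continuous and increasing, and $\chi(1)=\nu(1-\nu)$.

**Proposition 3.2.**

(i) *Under Assumption 3.1, the spread function is a profile with $N(g)\le Z\chi(c(g))$.*

(ii) *Let $A,B>0$ and $0\le m<M$. Every piecewise linear profile with $N(g)<Z\chi(c(g))$ is, after a rescaling, the spread function of a common-range population with these aggregates. If $c(g)\ge2\nu$ and $g$ has $n$ linear pieces, then $n+1$ peers suffice.*

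*Proof.* Choose the units of price and storage so that $\Delta=A+B=Z=1$.

(i) On $J$, we have $D(p)=\sum_iw_i[\pi_i-p]^+$ and $S(p)=\sum_iw_i[p-\pi_i]^+$. These functions are convex, so $p_s(\cdot)$, $-p_o(\cdot)$, and $g$ are convex. Put
$$\alpha:=\sum_{\pi_i<p^*}w_i,\qquad\beta:=\sum_{\pi_i>p^*}w_i .$$
Then $k=1/\alpha+1/\beta$ and $\alpha+\beta\le1$. Since $\pi_i\in[m,M]$,
$$\tau_1:=Q_0/\alpha\le\mu,\qquad\tau_2:=Q_0/\beta\le1-\mu .$$
One of $\tau_1,\tau_2$ is therefore at most $\nu$, and $\tau_1+\tau_2=kQ_0$. Hence
$$\chi(kQ_0)\ge\frac{\tau_1\tau_2}{\tau_1+\tau_2}=\frac{Q_0}{\alpha+\beta}\ge Q_0 .$$
As $g(0)\le1$, we obtain $N(g)\le Q_0\le\chi(kQ_0)\le\chi(c(g))$.

(ii) Suppose that $\nu=\mu$; in the other case, interchange buyers and sellers below. Put $c:=c(g)$ and $\tau:=\min\{\nu,c/2\}$, so that $\chi(c)=\tau(c-\tau)/c$. Rescale $g$ so that
$$g(0)=\rho:=\sqrt{N(g)/\chi(c)}<1 .$$
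Then $Q_0=\rho\chi(c)$. Write $g=\rho(ch+\eta)$ with $h(Q):=1-Q/Q_0$. The function $\eta$ is convex and nonincreasing, vanishes near $Q_0$, and has $\eta(0)=1-c$.

Set $\omega:=0$ if $c\ge2\nu$, and $\omega:=(\nu-c/2)/(1-c)\in(0,1/2]$ otherwise. Split $g=u+v$, where
$$u:=\rho(\tau h+\omega\eta),\qquad v:=\rho\big((c-\tau)h+(1-\omega)\eta\big).$$
These are piecewise linear profiles with $u(0)=\rho\mu$ and $v(0)=\rho(1-\mu)$. Their slopes at $Q_0$ are $-\tau/\chi(c)$ and $-(c-\tau)/\chi(c)$.

The inverses of $u$ and $v$, extended by zero, are convex and piecewise linear on $[0,\infty)$. Hence
$$u^{-1}(x)=\sum_jw_j'[x_j'-x]^+,\qquad v^{-1}(x)=\sum_jw_j''[x_j''-x]^+,$$
with one positive weight for each linear piece, $0<x_j'<\mu$, and $0<x_j''<1-\mu$. The slopes and values at $x=0$ give
$$\sum_jw_j'=\frac{c-\tau}{c},\qquad\sum_jw_j''=\frac\tau c,\qquad\sum_jw_j'x_j'=\sum_jw_j''x_j''=Q_0 .$$
Give the points $\mu-x_j'$ the weights $w_j'$, and the points $\mu+x_j''$ the weights $w_j''$. These points lie in $(0,1)$ and have total weight $1$ and mean $\mu$.

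For each point $\theta$ of weight $w$, create a peer with range $[m,M]$ and $(a,b)=(w(1-\theta),w\theta)$. Its break-even price is $m+\theta$. This population has the required aggregates and has spread function $u+v=g$. If $\omega=0$, then $u$ is linear and there are $n+1$ peers. □

## 4. ATTAINABLE OUTCOMES UNDER THE NETTING SCHEME

This section solves the first half of Problem 3.2. Define
$$\ell(x):=\frac{x^{1-\lambda}-1}{1-\lambda}\quad(\lambda<1),\qquad\ell(x):=\log x\quad(\lambda=1),\qquad C:=\frac{(1+\lambda)^2}{\lambda}.$$
Let $\mathcal R$ be the set of triples $(U,G,L)$ such that, for some $y\in(0,1]$ and $z\ge1$,
$$G=\frac{U}{2\lambda}\big\{1+(1+\lambda)\ell(z)\big\},\qquad L=\frac{\lambda U}{2}\big\{1-(1+\lambda)\ell(y)\big\},\tag{4.1}$$
$$0<U\le\frac ZC\,\frac{y^\lambda}{z}\,\chi\Big(\frac yz\Big).\tag{4.2}$$

**Theorem 4.1.** *Fix $A,B>0$ and $0\le m<M$.*

(i) *If a population has these aggregates and satisfies Assumption 3.1, then every outcome of Problem 3.1 belongs to $\mathcal R$.*

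(ii) *For every point of $\mathcal R$ and every neighborhood of it, there is a common-range population with these aggregates all of whose outcomes lie in that neighborhood.*

The aggregates determine the profit and the loss of the pricing scheme completely. Theorem 4.1 shows that they leave a three-dimensional set of possibilities for the netting scheme. The bounds do not depend on the number of peers.

*Proof.* (i) Let $Q$ maximize $\Phi_g$. Put $f(x):=g(Qx)/g(Q)$ on $[0,X]$, where $X:=Q_0/Q$. Then $x=1$ maximizes $\Phi_f$, with outcome $(1,G/U,L/U)$. Moreover, $N(f)=N(g)/U$ and $c(f)=c(g)$.

Optimality gives $\Phi_f'(1-)\ge0\ge\Phi_f'(1+)$, while convexity gives $f'(1-)\le f'(1+)$. Hence $f'(1)=-\gamma$, and $f$ lies above its tangent
$$T(x):=1+\gamma-\gamma x .$$
This standard argument (compare [2] and [11, Proposition 3]) yields
$$X\ge1+\lambda,\qquad f(0)\ge1+\gamma,\qquad G/U\ge\gamma/2,\qquad L/U\ge\lambda/2.\tag{4.3}$$

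Put $H(x):=\int_1^xf$. The inequality $\Phi_f(x)\le\Phi_f(1)$ says that
$$xf(x)\le1-(\gamma-1)H(x)\qquad(0\le x\le X).\tag{4.4}$$
The function $H_0(x):=\int_1^xt^{-\gamma}dt=-\lambda\ell(x^{-\gamma})$ satisfies $xH_0'=1-(\gamma-1)H_0$. By (4.4), $x^{\gamma-1}(H-H_0)$ is nonincreasing on $(0,X]$. It vanishes at $1$, so
$$H\ge H_0\ \text{on }(0,1],\qquad H\le H_0\ \text{on }[1,X].\tag{4.5}$$

We first bound $f(0)$. Define $x_1\in(0,1]$ by $f(0)=(1+\gamma)x_1^{-\gamma}$. Bounding $f$ by its chord on $[0,x_1]$, and then using (4.4) and (4.5), we get
$$\begin{aligned}1+\frac GU&\le\frac{x_1\{f(0)+f(x_1)\}}2-H(x_1)\\&\le\frac12+\frac{1+\gamma}2\big\{x_1^{1-\gamma}-H(x_1)\big\}\le\frac12+\frac{1+\gamma}2\big\{1+\ell(x_1^{-\gamma})\big\}.\end{aligned}$$
Together with (4.3), this shows that the first equation in (4.1) holds for some $z\in[1,x_1^{-\gamma}]$. In particular,
$$f(0)\ge(1+\gamma)z.\tag{4.6}$$

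We next bound $X$. Put $x_2:=X/(1+\lambda)\ge1$. The chord on $[x_2,X]$ gives
$$\frac LU\le H(x_2)+\frac\lambda2x_2f(x_2).\tag{4.7}$$
By (4.4) and (4.5),
$$\frac LU\le\frac\lambda2+\frac{1+\lambda}2H(x_2)\le\frac\lambda2\big\{1-(1+\lambda)\ell(x_2^{-\gamma})\big\}.$$
Together with (4.3), this shows that the second equation in (4.1) holds for some $y\in[x_2^{-\gamma},1]$. In particular,
$$X\ge(1+\lambda)y^{-\lambda}.\tag{4.8}$$

It remains to bound $k_f:=-f'(X-)$. Eliminating $H(x_2)$ between (4.4) and (4.7) gives
$$\frac{\lambda(1+\lambda)}2\,x_2f(x_2)\le\lambda-(1-\lambda)\frac LU=\frac{\lambda(1+\lambda)}2\,y^{1-\lambda}.$$
Convexity gives $f(x_2)\ge k_f\lambda x_2$, and hence $k_fX^2\le Cy^{1-\lambda}$. With (4.6) and (4.8), we obtain
$$N(f)\ge Czy^{-\lambda},\qquad c(f)=\frac{k_fX^2}{N(f)}\le\frac yz .$$
Proposition 3.2(i) now gives $UCzy^{-\lambda}\le N(g)\le Z\chi(y/z)$, which is (4.2).

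(ii) By slightly shrinking the triple, we may assume that (4.2) is strict. Put $x_1:=z^{-\lambda}$, $x_2:=y^{-\lambda}$, and $X:=(1+\lambda)x_2$. Let $f_{y,z}$ equal $x^{-\gamma}$ on $[x_1,x_2]$, and continue it along its tangents to $[0,X]$. This is a profile with
$$f_{y,z}(0)=(1+\gamma)z,\qquad N(f_{y,z})=Czy^{-\lambda},\qquad c(f_{y,z})=y/z .$$
The derivative of $\Phi_{f_{y,z}}$ is positive before $x_1$, zero on $[x_1,x_2]$, and negative after $x_2$. Thus $1$ is a maximizer. The estimates of $G/U$ and $L/U$ in part (i) are equalities for this profile, so its outcome at $1$ is $(1,G/U,L/U)$.

To break the tie, put $f_\varepsilon:=(1-\varepsilon)f_{y,z}+\varepsilon T^+$ with $0<\varepsilon<1$. The function $\Phi_f$ depends linearly on $f$, and $\Phi_{T^+}$ has the unique maximizer $1$. Hence so does $\Phi_{f_\varepsilon}$. For small $\varepsilon$, the outcome of $Uf_\varepsilon$ is close to $(U,G,L)$, and $N(Uf_\varepsilon)<Z\chi(c(f_\varepsilon))$.

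Let $g_n$ be the piecewise linear interpolant of $Uf_\varepsilon$ at $n+1$ equally spaced points of $[0,X]$, including the endpoints. Then $N(g_n)=N(Uf_\varepsilon)$, and $c(g_n)\ge c(f_\varepsilon)$ by convexity. Proposition 3.2(ii) realizes a rescaling of $g_n$ by a population. Since $g_n\to Uf_\varepsilon$ uniformly, all maximizers of $\Phi_{g_n}$ tend to $1$, and all outcomes of $g_n$ tend to that of $Uf_\varepsilon$. □

## 5. SOCIAL WELFARE UNDER THE NETTING SCHEME

This section solves the second half of Problem 3.2. Define
$$\psi(y):=y^\lambda\{1-(1+\lambda)\ell(y)\},\qquad\kappa(\lambda,\nu):=\max_{2\nu\le y\le1}\frac{1-\nu/y}{1-\nu}\,\psi(y),$$
$$\kappa_0(\lambda):=2\Big(\frac{2\lambda}{1+\lambda}\Big)^{\lambda/(1-\lambda)}\quad(\lambda<1),\qquad\kappa_0(1):=\frac2{\sqrt e}.$$

**Theorem 5.1.** *Under Assumption 3.1, the following hold for every solution of Problem 3.1.*

(i) *$U\le U_0$ and $U+L\le U_0+L_0$.*

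(ii) *$L\le\kappa(\lambda,\nu)L_0$. For each choice of aggregates, this constant is best possible, even for common-range populations.*

(iii) *If $A=B$, then $L\le L_0$. For any aggregates with $A\ne B$, there is a common-range population of three peers for which the solution is unique and $L>L_0$.*

(iv) *We have*
$$\frac W{W^*}\ge1-\kappa_0(\lambda)\frac{\lambda^2}{(1+\lambda)^2},$$
*and the right side is the infimum of $W/W^*$ over common-range populations.*

The peers' total utility is $W^*-L-U$. Part (i) therefore says that, compared with the pricing scheme, the peers as a group never lose and the operator never gains. Part (iii) says that the operator can lose more than the peers gain unless the slopes are exactly balanced. This criterion is the same for every $\lambda$.

*Proof.* Direct computation gives
$$\psi(1)=1,\quad\psi'(1)=-1,\quad\psi''(y)=-2\lambda y^{\lambda-2},\quad(y\psi(y))'=-2(1+\lambda)y^\lambda\ell(y).\tag{5.1}$$
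Since $\chi(y/z)/z\le\chi(y)$, Theorem 4.1(i) and (3.1) imply
$$U\le U_0\,\frac{\chi(y)}{\chi(1)}\,y^\lambda,\qquad L\le L_0F(y),\quad\text{where }F(y):=\frac{\chi(y)}{\chi(1)}\,\psi(y).\tag{5.2}$$
For each $y\in(0,1]$, equality holds at the point of $\mathcal R$ with $z=1$ and largest $U$.

(i) The first claim follows from (5.2). By (5.1), $\psi'\ge-1$ on $(0,1]$, so $y^\lambda+\lambda\psi(y)/2$ is increasing there. Adding the two bounds in (5.2) gives $U+L\le(1+\lambda/2)U_0=U_0+L_0$.

(ii) On $(0,2\nu]$, $F$ is proportional to $y\psi(y)$, which is increasing by (5.1). Hence $\max_{(0,1]}F=\kappa(\lambda,\nu)$. Theorem 4.1(ii) shows that the bound is sharp.

(iii) If $A=B$, then $2\nu=1$ and $\kappa(\lambda,\nu)=1$. Suppose that $\nu<1/2$. Then
$$F(1)=1,\qquad F'(1)=\frac{\nu}{1-\nu}-1<0.\tag{5.3}$$
Take $y\in(2\nu,1)$, and let $T_2$ be the tangent to $x^{-\gamma}$ at $x_2=y^{-\lambda}$. With $X=(1+\lambda)x_2$ and a small $\varepsilon>0$, put
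$$f:=\max\{T,(1-\varepsilon)T_2\}\quad\text{on }[0,X].$$
Then $f=f_{y,1}$ on $[0,1]$ and $f<f_{y,1}$ on $(1,X)$. Hence $1$ is the unique maximizer of $\Phi_f$. The profile $f$ has two linear pieces, $N(f)=Cy^{-\lambda}$, and $c(f)=(1-\varepsilon)y>2\nu$. By Proposition 3.2(ii), three peers realize a rescaling of $Uf$ whenever
$$0<U<(Z/C)\,y^\lambda\chi((1-\varepsilon)y).$$
Moreover,
$$0\le\lim_{\varepsilon\to0}\int_1^X(f_{y,1}-f)\le\int_1^{x_2}(x^{-\gamma}-T(x))\,dx=O((1-y)^3).$$
Letting $U$ approach its upper limit and $\varepsilon\to0$, we obtain ratios $L/L_0$ that tend to $F(y)-O((1-y)^3)$. By (5.3), this exceeds $1$ when $y$ is close to $1$.

(iv) The concave function $\psi$ attains its maximum where $y^{1-\lambda}=2\lambda/(1+\lambda)$, or at $y=e^{-1/2}$ if $\lambda=1$. The maximum is $\kappa_0(\lambda)$. The factor $(1-\nu/y)/(1-\nu)$ is at most $1$ and tends to $1$ as $\nu\to0$ for fixed $y$. Thus $\kappa(\lambda,\nu)\le\kappa_0(\lambda)$, and $\kappa(\lambda,\nu)\to\kappa_0(\lambda)$ as $\nu\to0$. The claim follows from (ii) and (3.2). □

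**Remark 5.1.** Under Assumption 3.1, a simple restriction on the operator removes the risk. Require that $\hat p_o\le p_o\le p_s\le\hat p_s$ and $S(p_o)=D(p_s)$. The pair $(p^*,p^*)$ shows that this is feasible. For any such prices,
$$\sum_iw_i(r_i-p^*)=0,\qquad 2L=\sum_iw_i(r_i^2-p^{*2})=\sum_iw_i(r_i-p^*)^2 .$$
Summing $w_i(\hat p_s-r_i)(r_i-\hat p_o)\ge0$, as in the Bhatia–Davis inequality [5], gives
$$2L\le(A+B)(\hat p_s-p^*)(p^*-\hat p_o)=2L_0 .$$
No choice $(c_s,c_o)$ costs a peer more than it does in the pricing scheme. Hence every peer is at least as well off, and the social welfare is at least as high, as under either original scheme.

We finally drop Assumption 3.1.

**Theorem 5.2.** *For every population as in Section 2, every solution of Problem 3.1 satisfies*
$$\frac W{W^*}\ge\frac{(1-\lambda)(1+2\lambda)}{1+\lambda}.$$
*The right side is the infimum of $W/W^*$, even over populations with $A=B$.*

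This constant is smaller than the one in Theorem 5.1(iv), so some condition on the price ranges is needed there. It equals $2/3$ for $\lambda=1/2$ and vanishes for $\lambda=1$.

*Proof.* Let $Q$ be the traded amount, and put $\beta:=-D'(p_s-)$ and $\alpha:=S'(p_o+)$. The condition $\Phi_g'(Q+)\le0$ gives $g(Q)\le\lambda Q(1/\alpha+1/\beta)$.

Each net buyer has $p_s<\pi_i\le M_i$, so it contributes at least $b_i$ to $\beta$. By (2.1), its utility is at least $e_i(p_s)^2/(2b_i)$. By the Cauchy–Schwarz inequality, the net buyers together obtain at least $Q^2/(2\beta)$. Likewise, the net sellers obtain at least $Q^2/(2\alpha)$. The other peers have nonnegative utility.

Hence $W-U\ge U/(2\lambda)$, that is, $U\le2\lambda W/(1+2\lambda)$. Comparison with the feasible pair $(p^*,p^*)$ yields
$$(1-\lambda)W^*\le\lambda U+(1-\lambda)W\le\frac{1+\lambda}{1+2\lambda}W .$$

For sharpness, start from a common-range population and give peer $i$ the new parameters $(a,b,m,M)=(w_i,w_i,\pi_i,\pi_i)$. The spread function and the outcomes do not change, but now $A=B$ and $W_{\rm sym}=0$. Thus $W/W^*=(U+G)/(U+G+L)$.

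Apply Theorem 4.1(ii) with $z=1$ and $y\to0$. Then $G/U\to1/(2\lambda)$ and $L/U\to\lambda/(1-\lambda)$, the latter limit being $+\infty$ if $\lambda=1$. The ratio $W/W^*$ tends to the stated constant. □

## 6. NUMERICAL EXAMPLES

Consider three peers with price range $[0,100]$ and
$$(a_1,b_1)=(97,0),\qquad(a_2,b_2)=(a,2),\qquad(a_3,b_3)=(0,3).$$
The zero slopes serve only to give round numbers. The maximizers below are unique, so the strict comparisons persist when the zeros are replaced by small positive values.

For $\lambda=1$ and $a=3$, the spread function is
$$g(Q)=\max\Big\{100-\frac{100}{291}Q,\ \frac{125}2-\frac{105}{776}Q\Big\}.$$
The local maximizers of $\Phi_g$ are $Q=145.5$ and $Q\approx230.95$, with values $7275$ and about $7217.3$.

For $\lambda=1/2$ and $a=8$, the second piece becomes $500/13-110Q/1261$. The local maximizers are $Q=194$ and $Q\approx293.94$, with values $9700$ and about $9345.0$. The operator chooses the smaller $Q$ in both cases.

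| $\lambda$ | Scheme | $p_s$ | $p_o$ | Operator's profit | Peers' total utility | $W/W^*$ |
|---|---|---|---|---|---|---|
| $1$ | symmetric | – | – | 0 | 6000.0 | 0.252 |
| $1$ | pricing | 52.38 | 2.38 | 11904.8 | 5952.4 | 0.750 |
| $1$ | netting | 51.50 | 1.50 | 7275.0 | 9637.5 | 0.710 |
| $1/2$ | symmetric | – | – | 0 | 8000.0 | 0.335 |
| $1/2$ | pricing | 36.36 | 3.03 | 10606.1 | 10606.1 | 0.889 |
| $1/2$ | netting | 35.33 | 2.00 | 6466.7 | 14466.7 | 0.877 |

The gap between the prices is the same under pricing and netting, yet netting lowers the social welfare. The reason is that peer 2 stops buying and swaps instead. In the first example, it supplies space at marginal cost $40$, while the marginal cost of peer 1 is only $1.5$. These three peers already give efficiency $0.710$, close to the infimum of about $0.697$.

## 7. CONCLUSION

We combined the symmetric scheme and the pricing scheme into a netting scheme. Under Assumption 3.1, and in particular for a common price range, we determined its outcomes up to closure. In that setting, netting never harms the peers as a group. It is guaranteed not to lower the social welfare exactly when $A=B$, and its worst-case loss is $\kappa(\lambda,\nu)$ times that of the pricing scheme. Keeping the prices within the old ones and requiring the market to clear prevents any fall in welfare. For unrestricted price ranges, the sharp efficiency guarantee is $(1-\lambda)(1+2\lambda)/(1+\lambda)$.
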